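\documentclass[10pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\operatorname{OPT}}

\begin{document}

\title{The Price of Complete Explanations: Matching Bounds for Monotone
Classifiers under Binary Naive Bayes Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk prediction may draw on many features and still be justified, for
each patient, by only a few. We determine how much accuracy such short
explanations cost when the features are binary and independent within
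each class and the classifier is monotone. We measure an explanation by
the expected number of features that occur in some minimal sufficient
reason for the decision, with separate budgets for positive and negative
decisions. For every such model, three explicit inequalities identify the
features that are usable within the budgets. The best attainable risk is
that of the likelihood ratio test on these features, up to an additive
$\epsilon$ and a factor in the budgets that depends only on $\epsilon$.
The lower bound follows from a new sharp inequality for the influences of
monotone Boolean functions. The upper bound is attained by a classifier
of polynomial size. When the features are balanced and equally weak, and
order $N$ of them are needed for an accurate prediction, the optimal
explanation length is of order $N^{3/4}$. Monotone linear classifiers,
however sparse, need order $N$.
\end{abstract}

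\section{Introduction} \label{sec:intro}

Hospitals increasingly use electronic health records to decide which
patients should receive preventive care. A record contains hundreds or
thousands of findings, and most of them shift the odds of hospitalization
only slightly. An accurate prediction adds up many of these small
contributions. A physician who must act on the prediction, on the other
hand, can review only a short list.

Brisimi et al.~\cite{brisimi} studied this tension for heart disease and
diabetes. Their central idea is to let the short list depend on the
patient. The $K$-LRT rule, which originates in \cite{dai}, keeps each
patient's $K$ largest likelihood ratios, and their joint clustering and
classification method assigns a different sparse classifier to each group
of patients. On their heart data, four of $212$ features per patient gave
an area under the ROC curve of about $76\%$, against about $82\%$ for a
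random forest. Such experiments cannot tell whether the remaining gap
belongs to the particular methods or to every method with short
explanations.

We answer this question in the model behind $K$-LRT, in which features
are independent within each class. We take the features to be binary and
allow every \emph{monotone} classifier, meaning that an additional risk
factor never cancels an alarm. We require that both alarms and clearances
be explained, and that explanations be \emph{complete}. A decision may
have several minimal justifications, and a complete explanation lists
every feature that occurs in any of them. It therefore does not depend on
which justification an explanation algorithm happens to select.

The answer is not the one suggested by sparse linear models. Suppose that
each finding is present with probability $(1-\delta)/2$ in one class and
$(1+\delta)/2$ in the other. Any accurate classifier has to read order
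$N=\delta^{-2}$ findings. We show that complete explanations of expected
length of order $N^{3/4}$ are nevertheless possible, and that no accurate
monotone classifier has shorter ones. Alarms can be explained more briefly
only by lengthening the explanations of clearances, because the product
of the two lengths must be at least of order $N^{3/2}$.

\subsection{Contributions and Organization}

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:model} defines the model and shows that, in the example
above, decision trees, monotone linear classifiers and $K$-LRT all need
order $N$ features per decision.

Section~\ref{sec:main} contains the main results. We first prove that, for
a monotone function of independent bits, the cube of a weighted total
influence is at most the variance times the product of the two expected
explanation lengths (Theorem~\ref{thm:cubic}). We deduce that a monotone
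classifier within given budgets gains almost nothing from features that
fail an explicit test (Theorem~\ref{thm:lower}). We then construct a
classifier that extracts almost all the information in the features that
pass the test (Theorem~\ref{thm:upper}). The two bounds match up to
constant factors in the budgets. They hold for every binary naive Bayes
model, with constants that do not depend on the number of features, their
prevalences or their odds ratios.

Section~\ref{sec:eval} derives the three-quarter power law, and
Section~\ref{sec:concl} concludes. The results are theoretical and treat
the model parameters as known. Proofs are in the appendices.

\textbf{Notation:} We write $[D]=\{1,\ldots,D\}$. Inequalities between
vectors hold entrywise, $\bx_{-j}$ is $\bx$ without its $j$th entry, and
$\bx^{j\to a}$ is $\bx$ with that entry set to $a$. The indicator of an
event is $\mathbf{1}\{\cdot\}$. Logarithms are natural.

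\section{Related Work} \label{sec:related}

Minimal sufficient reasons were introduced as explanations in
\cite{shih}, and their disjunction is the \emph{complete reason} of
Darwiche and Hirth~\cite{darwiche}. The features that occur in it are
called \emph{relevant}~\cite{huang}. They are also the features that occur
in some minimal change that reverses the decision~\cite{ignatiev}, and for
monotone database queries they are the causes of an answer or a
non-answer~\cite{meliou}. This literature mostly studies how to compute
explanations for a given classifier; see also \cite{blanc,zhang}. We
optimize over the classifier. We know of no earlier characterization of
the accuracy attainable with a given number of relevant features per
decision.

The closest lower-bound tools come from the analysis of Boolean functions.
O'Donnell and Servedio~\cite{os} bound the total influence of a monotone
function by the square root of its decision tree depth. The martingale
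step in our proof is a standard form of their argument. Total influence is
also at most linear in the size of the certificates for one output
value~\cite{boppana,scheder}. In the example of Section~\ref{sec:intro},
such linear bounds force explanations of length $N^{1/2}$ only. Our new
step is to apply Harris' inequality~\cite{harris} to the upward and
downward closures of a pivotal event. Servedio and Tan asked how total
influence compares with the size of the largest single
reason~\cite{open}. Our inequality concerns the union of all reasons and
does not answer their question. The certificate-influence inequality in
the recent proof of the Aaronson--Ambainis
conjecture~\cite{turturean,bdst} also involves certificates for both output
values, but it bounds influence from below.

Our construction builds on probability amplification~\cite{moore,valiant}.
Talagrand's random DNF~\cite{talagrand}, which O'Donnell and
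Wimmer~\cite{ow} used to approximate majority, has short certificates for
one output value. Alternating such layers is a familiar way to approximate
majority in small depth~\cite{ow,amano}. We replace these exponentially
large formulas by layered networks near their percolation threshold,
similar to those of Benjamini, Schramm and Wilson~\cite{bsw}, and we cap
large weights in the spirit of Huber~\cite{huber}. What we add is control
of all reasons for both decisions, at nearly optimal risk, for features of
arbitrary and unequal strengths.

\section{The Model and Baseline Methods} \label{sec:model}

\subsection{Patients and Classifiers}

A patient is a vector $\bx\in\{0,1\}^D$, where $x_j=1$ means that finding
$j$ is present. The negative class has distribution $P$ and the positive
class has distribution $Q$. Under each of them the features are
independent, with
\[
P(x_j=1)=p_j,\qquad Q(x_j=1)=q_j,\qquad 0<p_j\le q_j<1 .
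\]
The ordering $p_j\le q_j$ only fixes which value is called ``present.''

A classifier $f:\{0,1\}^D\to\{0,1\}$ raises an \emph{alarm} when
$f(\bx)=1$ and \emph{clears} the patient otherwise. It is \emph{monotone}
if $\bx\le\by$ implies $f(\bx)\le f(\by)$. The likelihood ratio test (LRT)
and $K$-LRT are both monotone. Given a weight $\lambda\in(0,1)$, which
encodes class frequencies and error costs, the risk of $f$ is
\[
\risk(f)=\lambda P(f=1)+(1-\lambda)Q(f=0).
\]
For $F\subseteq[D]$, let $\risk^*(F)$ be the least risk of any classifier
that depends only on the features in $F$. It is attained by the LRT on
$F$.

We describe the strength of feature $j$ by
\[
\Delta_j=q_j-p_j,\qquad d_j=\frac{\Delta_j}{q_j(1-p_j)},\qquad
v_j=d_j\Delta_j=d_j^2\,q_j(1-p_j),
\]
and write $v(F)=\sum_{j\in F}v_j$. The odds ratio of the feature is
$1/(1-d_j)$, and $v_j\le d_j^2<1$. In either class, the variance of $x_j$
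is at most $q_j(1-p_j)$.

The quantity $v(F)$ measures the information in $F$. The identity
$\sqrt s-\sqrt t=(s-t)/(\sqrt s+\sqrt t)$ gives
\[
\frac{v_j}{8}\le
\tfrac12\bigl(\sqrt{q_j}-\sqrt{p_j}\bigr)^2+
\tfrac12\bigl(\sqrt{1-p_j}-\sqrt{1-q_j}\bigr)^2\le v_j .
\]
The affinity $\sum\sqrt{P_FQ_F}$ of the marginals on $F$ is the product
over $j\in F$ of one minus the middle expression. It therefore lies
between $1-v(F)$ and $e^{-v(F)/8}$. Since $\min\{s,t\}\le\sqrt{st}$,
\begin{equation}\label{eq:bayes}
\risk^*(F)\le e^{-v(F)/8}.
\end{equation}
Writing $Q_F-P_F=(\sqrt{Q_F}-\sqrt{P_F})(\sqrt{Q_F}+\sqrt{P_F})$ and
applying Cauchy--Schwarz, we also get
\begin{equation}\label{eq:shift}
|\E_Q\phi-\E_P\phi|\le 2\sqrt{v(F)\,(\E_P\phi^2+\E_Q\phi^2)}
\end{equation}
for every function $\phi$ of the features in $F$ and of independent
auxiliary randomness.

\subsection{Complete Explanations}

A \emph{sufficient reason} for the decision $f(\bx)$ is an
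inclusion-minimal set $S\subseteq[D]$ such that $f(\by)=f(\bx)$ whenever
$\by$ agrees with $\bx$ on $S$. The \emph{complete explanation} is the
union of all sufficient reasons. For example, the classifier
$(x_1\wedge x_2)\vee(x_3\wedge x_4)$ clears $(0,0,1,0)$ for the reasons
$\{1,4\}$ and $\{2,4\}$, so the complete explanation is $\{1,2,4\}$.

Let $f$ be monotone. Call $j$ \emph{pivotal} at $\by$ if
$f(\by^{j\to1})=1$ and $f(\by^{j\to0})=0$, and define
\begin{equation}\label{eq:rel}
\begin{aligned}
R^1_f(\bx)&=\{j:\ x_j=1\text{ and $j$ is pivotal at some }\by\le\bx\},\\
R^0_f(\bx)&=\{j:\ x_j=0\text{ and $j$ is pivotal at some }\by\ge\bx\}.
\end{aligned}
\end{equation}
If $f(\bx)=1$, then $R^0_f(\bx)$ is empty and $R^1_f(\bx)$ is the complete
explanation. Indeed, the sufficient reasons are then the supports of the
minimal points of $f^{-1}(1)$ below $\bx$. Each feature in such a support
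is pivotal at that point. Conversely, if $x_j=1$ and $j$ is pivotal at
$\by\le\bx$, then every minimal point below $\by^{j\to1}$ contains $j$.
The case $f(\bx)=0$ is symmetric.

The \emph{explanation lengths} of $f$ are
\[
\ell_1(f)=\E_Q|R^1_f(\bx)|,\qquad \ell_0(f)=\E_P|R^0_f(\bx)| .
\]
By (\ref{eq:rel}), $R^1_f$ grows and $R^0_f$ shrinks as $\bx$ increases.
Hence every product distribution $\mu$ with $p_j\le\mu(x_j=1)\le q_j$ for
all $j$ satisfies
\begin{equation}\label{eq:between}
\E_\mu|R^1_f|\le\ell_1(f),\qquad \E_\mu|R^0_f|\le\ell_0(f).
\end{equation}
In particular, the average explanation in either class has at most
$\ell_0(f)+\ell_1(f)$ features, including the explanations of wrong
decisions.

\subsection{Decision Trees, Sparse Linear Classifiers and $K$-LRT}

The \emph{balanced model} has $\lambda=1/2$, $p_j=(1-\delta)/2$ and
$q_j=(1+\delta)/2$ for all $j$, where $0<\delta<1$. We put
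$N=\delta^{-2}$. Here $\delta^2\le v_j\le4\delta^2$, so by
(\ref{eq:bayes}) the LRT reaches any fixed positive risk with $O(N)$
features. The next proposition shows that the usual interpretable
classifiers cannot do with fewer. Part $(i)$ is standard. Both parts are
proved in Appendix~\ref{app:base}.

\begin{prop}\label{prop:base}
In the balanced model, let $\risk(f)\le(1-\gamma)/2$ with $\gamma>0$, and
let $n=\lfloor\gamma^2N/32\rfloor$.
\begin{enumerate}
\item[$(i)$] No decision tree of depth at most $n$ computes $f$.
\item[$(ii)$] If $f(\bx)=\mathbf{1}\{\sum_j\beta_jx_j\ge\beta_0\}$ with
$\beta_1,\ldots,\beta_D\ge0$, then
$\ell_1(f)\ge\frac n4\left(\frac\gamma2-e^{-n/8}\right)$.
\end{enumerate}
\end{prop}

Part $(ii)$ covers $K$-LRT for every $K$, since in this model the product
of the $K$ largest likelihood ratios is a nondecreasing function of
$\sum_jx_j$.

\section{Classification with Short Complete Explanations} \label{sec:main}

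\subsection{An optimization formulation}

Given a budget $K_1$ for alarms and a budget $K_0$ for clearances, we wish
to find
\begin{equation}\label{opt}
\begin{array}{rl}
\OPT(K_0,K_1)=\min\limits_f & \risk(f)\\
\text{s.t.} & f\text{ is monotone},\\
& \ell_0(f)\le K_0,\quad \ell_1(f)\le K_1 .
\end{array}
\end{equation}
There is no restriction on the form or size of $f$. Any monotone ensemble
of trees is a candidate, as is any monotone union of per-cluster
classifiers.

The solution will be expressed through a test on individual features. We
call feature $j$ \emph{usable} for the budgets $K_0,K_1>0$ if
\begin{equation}\label{eq:usable}
\Delta_j\ge\frac{q_j}{K_1},\qquad
\Delta_j\ge\frac{1-p_j}{K_0},\qquad
\Delta_j^3\ge\frac{q_j^2(1-p_j)^2}{K_0K_1},
\end{equation}
and we denote the set of usable features by $J(K_0,K_1)$. Each of the
first two conditions concerns one kind of decision. The third is the
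additional cost of explaining both.

\subsection{A random trellis approach}

The LRT compares a weighted sum with a threshold, and its explanations are
long because the whole sum has to be exhibited. We replace the sum by a
network in which the expected number of open paths is the exponential of
the sum. One open path then certifies the output, and it mentions only a
small fraction of the inputs.

Fix \emph{weights} $u_1,\ldots,u_n\ge0$, \emph{centers}
$m_1,\ldots,m_n\in[0,1]$, an \emph{offset} $\tau\in\mathbb R$, a
\emph{range} $H>0$ and a \emph{tolerance} $\eta\in(0,1]$. Put
\[
Z=16(n+1)e^H/\eta^2,\qquad W=\lceil2(n+1)Z^2e^{2H}/\eta\rceil .
\]
The \emph{random trellis} is a directed multigraph with a source, a sink,
and layers $0,\ldots,n$ of $W$ nodes each. Its edge multiplicities are
independent Poisson variables, as follows.
\begin{itemize}
\item From the source to each node of layer $0$ there are plain edges,
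with mean $Z/W$.
\item From each node of layer $t-1$ to each node of layer $t$ there are
plain edges, with mean $e^{-u_tm_t}/W$, and edges labeled $t$, with mean
$(e^{u_t}-1)e^{-u_tm_t}/W$.
\item From each node of layer $n$ to the sink there are plain edges, with
mean $e^{-\tau}/Z$.
\end{itemize}
The trellis is drawn once and then fixed. On input $\bz\in\{0,1\}^n$, an
edge is \emph{open} if it is plain or has a label $t$ with $z_t=1$. Let
$g(\bz)=1$ if an open path joins the source to the sink, and $g(\bz)=0$
otherwise. This is a monotone function. Let $L(\bz)$ be the set of labels
on such paths, and define
\[
U_t(\bz)=\sum_{i\le t}u_i(z_i-m_i),\qquad h(u)=1-\exp(-e^u).
\]
The following properties are proved in Appendix~\ref{app:trellis}.

\begin{prop}\label{prop:trellis}
For every $\bz\in\{0,1\}^n$, with probabilities taken over the trellis:
\begin{enumerate}
\item[$(i)$] $R^1_g(\bz)\subseteq L(\bz)$, and
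$\Pr[t\in L(\bz)]\le u_tz_t\,e^{U_n(\bz)-\tau}$ for each $t$.
\item[$(ii)$] If $\max_t|U_t(\bz)|\le H$, then
$\bigl|\Pr[g(\bz)=1]-h(U_n(\bz)-\tau)\bigr|\le\eta$.
\item[$(iii)$] If $|\tau|\le H$ and all $u_t\le H$, then the expected
number of nodes and edges is at most $C(H,\eta)\,n^4$.
\end{enumerate}
\end{prop}

A single trellis shortens the explanations of only one output value, so we
use two levels. We split the usable features into blocks. Inner trellises
report that a block's score is high, and an outer trellis clears the
patient when enough of these reports are missing. An alarm is then
explained by a few findings from each block, and a clearance by all the
absent findings of a few blocks. The block size sets the balance between
the two lengths.

Algorithm~\ref{alg:build} gives the construction. Its constants
$V,A,a,M,r,\kappa,H$ depend only on an accuracy parameter $\epsilon$. They
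are specified in Appendix~\ref{app:upper}, together with the threshold
$\theta$ and the degenerate cases in which a constant classifier is used.
Algorithm~\ref{alg:test} classifies a patient and produces an explanation.

\begin{algorithm}[htb]
\caption{Building the classifier}
\label{alg:build}
\begin{algorithmic}
\STATE {\bfseries Screening Step:} If $v(J(K_0,K_1))\le V$, let
$F=J(K_0,K_1)$. Otherwise take $F\subseteq J(K_0,K_1)$ with
$V-1\le v(F)\le V$. For $j\in F$ let $w_j=\min\{A,-\log(1-d_j)\}$.
\STATE {\bfseries Blocking Step:} Let $\sigma_j$ be the least number in
$\{1,\frac12,\frac14,\ldots\}$ that is at least
$\max\{d_j,\,q_j/(\Delta_jK_1)\}$. For each value $\sigma$, add the
features with $\sigma_j=\sigma$ to a block $b$ one at a time, starting a
new block whenever $v(b)\ge\sigma^2$. Write $\sigma_b=\sigma$ for these
blocks.
\STATE {\bfseries Inner Step:} For each block $b$ draw independent
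trellises $Y_{b,1},\ldots,Y_{b,r}$ on the features of $b$, with weights
$w_j/(M\sigma_b)$, centers $p_j$, offset $0$, range $1$ and tolerance
$a^2$. Let $y_b$ be the probability that $Y_{b,1}(\bx)=1$, over both the
trellis and $\bx\sim P$.
\STATE {\bfseries Outer Step:} Draw an independent trellis $g$ with inputs
indexed by the pairs $(b,k)$, ordered block by block, with weights
$\kappa eM\sigma_b/r$, centers $1-y_b$, offset $-\kappa\theta$, range $H$
and tolerance $\epsilon$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Classifying and explaining a patient $\bx$}
\label{alg:test}
\begin{algorithmic}
\STATE Set $z_{b,k}=1-Y_{b,k}(\bx)$ for all $(b,k)$, and
$f(\bx)=1-g(\bz)$.
\IF{$f(\bx)=1$}
\STATE Report the labels on the open source--sink paths of all inner
trellises.
\ELSE
\STATE Report the absent findings of every block $b$ for which some label
$(b,k)$ lies on an open source--sink path of the outer trellis.
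\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Lower bounds and performance guarantees}

We begin with the inequality that is responsible for the third condition
in (\ref{eq:usable}). For a product distribution $\mu$, the
\emph{influence} $\Inf_j^\mu(f)$ is the probability that $j$ is pivotal at
$\bx\sim\mu$. Appendix~\ref{app:cubic} gives the proof.

\begin{thm}\label{thm:cubic}
Let $f:\{0,1\}^D\to\{0,1\}$ be monotone, and let $\mu$ be a product
distribution with $\mu(x_j=1)=s_j\in(0,1)$. Then
\[
\Biggl(\sum_{j=1}^D\bigl(s_j(1-s_j)\bigr)^{2/3}\Inf^\mu_j(f)\Biggr)^{3}
\le \Var_\mu(f)\cdot\E_\mu|R^1_f|\cdot\E_\mu|R^0_f| .
\]
\end{thm}

Equality holds for $f(\bx)=x_1$. Corollary~\ref{cor:law} below implies
that the exponent $3$ cannot be increased, even at the cost of a constant
factor.

Influences measure how quickly the alarm rate responds to changes in
prevalence. Theorem~\ref{thm:cubic} thus limits how much a classifier with
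short explanations can gain from weak features, however many of them there
are. The next theorem, proved in Appendix~\ref{app:lower}, makes this
precise.

\begin{thm}\label{thm:lower}
In every model of Section~\ref{sec:model}, for all $K_0,K_1\ge1$ and
$c\ge2$, every monotone $f$ with $\ell_0(f)\le K_0$ and $\ell_1(f)\le K_1$
satisfies
\[
\risk(f)\ge\risk^*\bigl(J(cK_0,cK_1)\bigr)-7c^{-2/3}.
\]
\end{thm}

Conversely, almost nothing need be lost on the usable features. This is
shown in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:upper}
For every $\epsilon\in(0,1)$ there is a constant $C=C(\epsilon)$ with the
following property. In every model of Section~\ref{sec:model}, for all
$K_0,K_1>0$, there is a monotone $f$ with
\[
\risk(f)\le\risk^*\bigl(J(K_0,K_1)\bigr)+\epsilon,\qquad
\ell_0(f)\le CK_0,\qquad \ell_1(f)\le CK_1 .
\]
It is computed by a monotone circuit with at most $CD^4$ gates.
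Algorithm~\ref{alg:test} reports a superset of the complete explanation in
$O(CD^4)$ operations, and the reported sets obey the same two bounds on
expected length.
\end{thm}

Together, the two theorems solve problem (\ref{opt}) up to constant
factors in the budgets.

\begin{cor}\label{cor:main}
For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that, in every
model of Section~\ref{sec:model} and for all $K_0,K_1\ge1$,
\[
\risk^*\bigl(J(CK_0,CK_1)\bigr)-\epsilon\ \le\ \OPT(K_0,K_1)\ \le\
\risk^*\bigl(J(K_0/C,K_1/C)\bigr)+\epsilon .
\]
\end{cor}

A limit on explanation length therefore acts as a threshold on the
strength of each feature, and places no limit on the number of features
above that threshold. The set $J$ and the constant $C$ do not depend on
$\lambda$, so the same features are usable at every operating point.

\section{Performance Evaluation} \label{sec:eval}

In the balanced model, (\ref{eq:usable}) reads
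$\min\{K_0,K_1\}\ge q\sqrt N$ and $K_0K_1\ge q^4N^{3/2}$, where
$q=(1+\delta)/2$ lies between $1/2$ and $1$. Either every feature is
usable or none is. Since $\risk^*(\emptyset)=1/2$ and
$\risk^*([D])\le e^{-D/(8N)}$, Corollary~\ref{cor:main} gives the
following.

\begin{cor}\label{cor:law}
For each $\rho\in(0,1/2)$ there are $c,C>0$ such that, in the balanced
model and for all $K_0,K_1\ge1$:
\begin{enumerate}
\item[$(i)$] If $\OPT(K_0,K_1)\le\rho$, then $\min\{K_0,K_1\}\ge c\sqrt N$
and $K_0K_1\ge cN^{3/2}$, whatever the value of $D$.
\item[$(ii)$] If $D\ge CN$, $\min\{K_0,K_1\}\ge C\sqrt N$ and
$K_0K_1\ge CN^{3/2}$, then $\OPT(K_0,K_1)\le\rho$.
\end{enumerate}
In particular, when $D\ge CN$, the least common budget $K_0=K_1\ge1$ with
which a monotone classifier attains risk $\rho$ is $\Theta(N^{3/4})$.
\end{cor}

With equal budgets, the construction uses about $N^{1/2}$ blocks of about
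$N^{1/2}$ features. An alarm cites about $N^{1/4}$ findings from each
block, and a clearance cites about $N^{1/4}$ blocks.
Table~\ref{table:rates} compares this with the baselines.

\begin{table}[htb]
\centering
\caption{Features per decision needed for a fixed risk $\rho\in(0,1/2)$ in
the balanced model, as $N\to\infty$ with $D\ge CN$.}
\label{table:rates}
\begin{tabular}{llc}
\toprule
Classifier & Quantity & Order\\
\midrule
Fixed feature set or decision tree & size or depth & $N$\\
Linear with nonnegative weights & $\ell_0+\ell_1$ & $N$\\
Best monotone classifier & $\ell_0+\ell_1$ & $N^{3/4}$\\
Best monotone classifier & $\ell_1$ alone & $N^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Many findings in health records are rare. For a finding with prevalences
$p\le1/4$ and $(1+\delta)p$, where $0<\delta\le1$, the conditions
(\ref{eq:usable}) become, up to constant factors,
\[
K_1\ge\frac1\delta,\qquad K_0\ge\frac1{p\delta},\qquad
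K_0K_1\ge\frac1{p\delta^3}.
\]
Rarity thus costs nothing if only alarms have to be explained. If
clearances have to be explained too, it multiplies the required budget
$K_0$ by $1/p$.

\section{Conclusions} \label{sec:concl}

We determined, up to constant factors in the budgets and an arbitrarily
small additive error, the best risk of a monotone classifier with short
complete explanations in any binary naive Bayes model. The result confirms
the premise of \cite{brisimi} that patient-specific features can shorten
explanations, and it shows how far this can go. In the balanced model the
possible saving is a factor of order $N^{1/4}$, and no monotone linear
classifier obtains more than a constant factor of it.

The upper bound also applies to any single sufficient reason, since each
is contained in the complete explanation. The lower bound uses both
completeness and monotonicity. We do not determine the optimal trade-off
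for the shortest single reason, for non-monotone classifiers, or for
dependent or multi-valued features. The constant $C(\epsilon)$ in our
construction is large, and a practical version trained on data remains to
be developed.

\appendix

\section{Proof of Proposition \ref{prop:base}} \label{app:base}

\begin{proof}
The assumption says that $Q(f=1)-P(f=1)\ge\gamma$. If a classifier $f'$
depends on at most $n$ features, then (\ref{eq:shift}) with $\phi=f'-1/2$
gives
\begin{equation}\label{eq:few}
|Q(f'=1)-P(f'=1)|\le\sqrt{8n\delta^2}\le\gamma/2 .
\end{equation}
In particular $D>n$.

$(i)$ A tree of depth at most $n$ can be made to read exactly $n$ distinct
features. In each class, the sequence of values read is distributed as $n$
fixed features, and it determines the output. So (\ref{eq:few}) applies to
the tree, which therefore cannot compute $f$.

$(ii)$ Order the features so that $\beta_1\ge\cdots\ge\beta_D$, and let
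$f'(\bx)=\mathbf{1}\{\sum_{j\le n}\beta_jx_j\ge\beta_0\}$. Then $f'\le f$,
so by (\ref{eq:few})
\[
Q(f=1,f'=0)=Q(f=1)-Q(f'=1)\ge Q(f=1)-P(f=1)-\gamma/2\ge\gamma/2 .
\]
On this event, let $k>n$ be the first index with
$\sum_{j\le k}\beta_jx_j\ge\beta_0$, and obtain $\by$ from $\bx$ by setting
the entries after $k$ to zero. Removing any present finding $j\le n$ from
$\by$ lowers the sum by $\beta_j\ge\beta_k$, which takes it below
$\beta_0$. All such $j$ therefore belong to $R^1_f(\bx)$. By Hoeffding's
inequality there are at least $n/4$ of them, except on an event of
$Q$-probability at most $e^{-n/8}$.
\end{proof}

\section{Proof of Proposition \ref{prop:trellis}} \label{app:trellis}

\begin{proof}
Fix $\bz$ and write $U_t=U_t(\bz)$, with $U_0=0$. The number of open edges
from a given node of layer $t-1$ to a given node of layer $t$ is Poisson
with mean $e^{U_t-U_{t-1}}/W$.

$(i)$ Suppose that $z_t=1$ and $t$ is pivotal at $\by\le\bz$. A
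source--sink path that is open at $\by^{t\to1}$ must use the label $t$, and
it is also open at $\bz$. Hence $t\in L(\bz)$. By independence, the
expected number of open source--sink paths is
\[
W^{n+1}\cdot\frac ZW\cdot\prod_{t=1}^n\frac{e^{U_t-U_{t-1}}}{W}\cdot
\frac{e^{-\tau}}Z=e^{U_n-\tau}.
\]
Requiring the edge into layer $t$ to be labeled multiplies this
expectation by $z_t(1-e^{-u_t})\le u_tz_t$. Markov's inequality gives the
bound.

$(ii)$ Consider a branching process with generation sizes
$X_0,\ldots,X_{n+1}$. Here $X_0$ is Poisson with mean $Z$. For
$1\le t\le n$, each individual of generation $t-1$ has a Poisson number of
children with mean $e^{U_t-U_{t-1}}$. Each individual of generation $n$
has a Poisson number of children with mean $e^{-\tau}/Z$.

For $t\le n$, the sequence $\bar X_t=X_t/(Ze^{U_t})$ is a martingale with
mean $1$. Adding the variances of its increments gives
\[
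\Var(\bar X_t)=\sum_{i=0}^t\frac{e^{-U_i}}Z\le\frac{(n+1)e^H}{Z}
=\frac{\eta^2}{16}.
\]
In particular $\E X_t^2\le2Z^2e^{2H}$.

Place each individual of generation $t\le n$ at an independent uniform
node of layer $t$. In the trellis, the open edges leaving a node are
Poisson in number, with the means above, and have independent uniform
endpoints. We can therefore couple the process with the layer-by-layer
exploration of the nodes reachable from the source, so that they agree
unless two individuals share a node. That event has probability at most
\[
\sum_{t=0}^n\frac{\E X_t^2}{2W}\le\frac{(n+1)Z^2e^{2H}}W\le\frac\eta2 .
\]
Thus $|\Pr[g(\bz)=0]-\Pr[X_{n+1}=0]|\le\eta/2$.

With $\Lambda=e^{U_n-\tau}$ we have
$\Pr[X_{n+1}=0]=\E e^{-\Lambda\bar X_n}$. For every $s\ge0$,
\[
|e^{-\Lambda s}-e^{-\Lambda}|\le2|s-1| .
\]
For $s<1/2$ this holds because the left side is at most $1$. For $s\ge1/2$
it follows from the mean value theorem and
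$\Lambda e^{-\Lambda/2}\le2/e$. Hence
$|\Pr[X_{n+1}=0]-e^{-\Lambda}|\le2\,\E|\bar X_n-1|\le\eta/2$. Since
$e^{-\Lambda}=1-h(U_n-\tau)$, the claim follows.

$(iii)$ There are $(n+1)W+2$ nodes, and the expected number of edges is at
most $Z+(n+1)We^H$. For fixed $H$ and $\eta$ we have $Z=O(n)$ and
$W=O(n^3)$.
\end{proof}

\section{Proof of Theorem \ref{thm:cubic}} \label{app:cubic}

We use the following classical inequality.

\begin{thm}[Harris \cite{harris}]\label{thm:harris}
Under a product distribution on $\{0,1\}^n$, an increasing event
$\mathcal A$ and a decreasing event $\mathcal B$ satisfy
$\Pr[\mathcal A\cap\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B]$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Whether $j$ is pivotal at $\bx$ depends only on $\bx_{-j}$. Let $\Pi_j$ be
the set of values of $\bx_{-j}$ for which it is. Let $\Pi_j^\uparrow$
consist of the vectors that are at least some element of $\Pi_j$, and
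$\Pi_j^\downarrow$ of those that are at most some element of $\Pi_j$. By
(\ref{eq:rel}),
\begin{align*}
j\in R^1_f(\bx)&\iff x_j=1\text{ and }\bx_{-j}\in\Pi_j^\uparrow,\\
j\in R^0_f(\bx)&\iff x_j=0\text{ and }\bx_{-j}\in\Pi_j^\downarrow .
\end{align*}
Let $\pi_j$, $\alpha_j$ and $\beta_j$ be the conditional probabilities of
$\Pi_j$, $\Pi_j^\uparrow$ and $\Pi_j^\downarrow$ given
$x_1,\ldots,x_{j-1}$. Since $x_j$ is independent of $\bx_{-j}$,
\begin{equation}\label{eq:ab}
\Inf_j^\mu(f)=\E\pi_j,\qquad
\E|R^1_f|=\sum_js_j\,\E\alpha_j,\qquad
\E|R^0_f|=\sum_j(1-s_j)\,\E\beta_j .
\end{equation}

By monotonicity, $f(\bx^{j\to1})-f(\bx^{j\to0})$ is the indicator of
$\Pi_j$. Therefore
\[
\E[f\mid x_1,\ldots,x_j]-\E[f\mid x_1,\ldots,x_{j-1}]=(x_j-s_j)\,\pi_j .
\]
These martingale differences are orthogonal, so
\begin{equation}\label{eq:var}
\Var_\mu(f)=\sum_js_j(1-s_j)\,\E\pi_j^2 .
\end{equation}

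Now fix $x_1,\ldots,x_{j-1}$. As events in the independent variables
$x_{j+1},\ldots,x_D$, the set $\Pi_j^\uparrow$ is increasing and
$\Pi_j^\downarrow$ is decreasing. Their intersection contains $\Pi_j$.
Theorem~\ref{thm:harris} gives $\pi_j\le\alpha_j\beta_j$, and hence
$\pi_j^3\le\pi_j^2\alpha_j\beta_j$. Equivalently,
\[
\bigl(s_j(1-s_j)\bigr)^{2/3}\pi_j\le
\bigl(s_j(1-s_j)\pi_j^2\bigr)^{1/3}\,
\bigl(s_j\alpha_j\bigr)^{1/3}\,
\bigl((1-s_j)\beta_j\bigr)^{1/3}.
\]
Take expectations, sum over $j$, and apply H\"older's inequality with
exponents $(3,3,3)$ to the sum and the expectation jointly. The theorem
follows from (\ref{eq:ab}) and (\ref{eq:var}).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}} \label{app:lower}

\begin{proof}
Write $J=J(cK_0,cK_1)$. For $t\in[0,1]$, let $\mu_t$ be the product
distribution with marginals $s_j=q_j$ for $j\in J$ and $s_j=p_j+t\Delta_j$
for $j\notin J$. Then $\mu_1=Q$. The likelihood ratio of $\mu_0$ to $P$ is
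that of $Q$ to $P$ on the features in $J$, so
\[
\lambda P(f=1)+(1-\lambda)\mu_0(f=0)\ge\risk^*(J).
\]
It remains to show that $\mu_1(f=1)-\mu_0(f=1)\le7c^{-2/3}$.

The probability of $\{f=1\}$ is affine in each marginal $s_j$, with slope
equal to the influence of $j$. Hence
\begin{equation}\label{eq:russo}
\frac{d}{dt}\mu_t(f=1)=\sum_{j\notin J}\Delta_j\Inf_j^{\mu_t}(f).
\end{equation}
By (\ref{eq:between}), $\E_{\mu_t}|R^1_f|\le K_1$ and
$\E_{\mu_t}|R^0_f|\le K_0$. A feature that is pivotal at $\bx$ belongs to
$R^1_f(\bx)$ if present and to $R^0_f(\bx)$ if absent. So
\begin{equation}\label{eq:linear}
\sum_js_j\Inf_j^{\mu_t}(f)\le K_1,\qquad
\sum_j(1-s_j)\Inf_j^{\mu_t}(f)\le K_0 .
\end{equation}
Split the sum (\ref{eq:russo}) into three parts, according to the first
condition in (\ref{eq:usable}) that $j$ violates.

If $\Delta_j<q_j/(cK_1)$, then $\Delta_j<q_j/2$, so $s_j\ge p_j>q_j/2$ and
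$\Delta_j<2s_j/(cK_1)$. By (\ref{eq:linear}), these features contribute at
most $2/c$.

If $\Delta_j<(1-p_j)/(cK_0)$, then $1-s_j\ge1-q_j>(1-p_j)/2$, so
$\Delta_j<2(1-s_j)/(cK_0)$. These features also contribute at most $2/c$.

For the remaining features we use $s_j\ge tq_j$ and
$1-s_j\ge(1-t)(1-p_j)$. For $0<t<1$ these give
\[
\Delta_j<\frac{(q_j(1-p_j))^{2/3}}{(c^2K_0K_1)^{1/3}}
\le\frac{(s_j(1-s_j))^{2/3}}{(t(1-t))^{2/3}\,(c^2K_0K_1)^{1/3}} .
\]
By Theorem~\ref{thm:cubic} and $\Var_{\mu_t}(f)\le1/4$, they contribute at
most $4^{-1/3}c^{-2/3}(t(1-t))^{-2/3}$.

Finally,
$\int_0^1(t(1-t))^{-2/3}dt=\Gamma(1/3)^2/\Gamma(2/3)<5.4$, and $c\ge2$.
Integrating (\ref{eq:russo}) therefore yields
\[
\mu_1(f=1)-\mu_0(f=1)\le\frac4c+3.5\,c^{-2/3}\le7c^{-2/3}. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}} \label{app:upper}

\begin{proof}
We prove the theorem with $65\epsilon$ in place of $\epsilon$, which
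suffices. In this proof $O(\cdot)$ hides absolute constants, and $C$
denotes constants that depend only on $\epsilon$. Once the trellises are
introduced, $\E_P$ and $\E_Q$ also average over them. Set
\[
V=1+8\log\frac1\epsilon,\qquad A=2\log\frac{2V}\epsilon,\qquad
\Theta=\frac{3AV}{\sqrt\epsilon},\qquad
\kappa=\frac2\epsilon\log\frac1\epsilon .
\]
Note that $V,A\ge1$. We choose $a\in(0,1]$ in Step 3, and put $M=2A/a$ and
$r=\lceil a^{-4}\rceil$. We choose $H$ in Step 4.

\medskip\noindent
\textbf{Step 1: reduction to a bounded linear score.}
Write $J=J(K_0,K_1)$. The set $F$ in Algorithm~\ref{alg:build} exists
because each $v_j<1$. Either $F=J$, or $\risk^*(F)\le\epsilon$ by
(\ref{eq:bayes}). In both cases
\begin{equation}\label{eq:F}
\risk^*(F)\le\risk^*(J)+\epsilon .
\end{equation}
If $F$ is empty, a constant classifier has risk $\risk^*(F)$ and empty
explanations, and we are done. From now on we discard the features outside
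$F$. Since $d_j\ge1-e^{-w_j}\ge w_j/(1+w_j)$ and $w_j\le A$,
\begin{equation}\label{eq:w}
w_j\le2Ad_j .
\end{equation}

We claim that the $w_j$ are the exact log odds ratios of a nearby model.
Suppose that the log odds ratio of feature $j$ exceeds $A$. By continuity,
there is $t_j\in(0,1/2)$ such that $\tilde p_j=p_j+t_j\Delta_j$ and
$\tilde q_j=q_j-t_j\Delta_j$ have log odds ratio $A$. We have
$\tilde p_j\ge t_j\tilde q_j$ and $1-\tilde q_j\ge t_j(1-\tilde p_j)$, so
$e^A\le t_j^{-2}$. Also $d_j>1-e^{-1}>1/2$, so $\Delta_j\le2v_j$. Leave the
other features unchanged, and call the resulting distributions $\tilde P$
and $\tilde Q$. Their total variation distances from $P$ and $Q$,
respectively, are at most
\[
\sum_jt_j\Delta_j\le2Ve^{-A/2}=\epsilon .
\]
For some $\theta\in\mathbb R$, which is the threshold used in
Algorithm~\ref{alg:build},
\[
\log\frac{(1-\lambda)\tilde Q(\bx)}{\lambda\tilde P(\bx)}=S(\bx)-\theta,
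\qquad\text{where } S(\bx)=\sum_{j\in F}w_j(x_j-p_j).
\]
Thus $f^*=\mathbf{1}\{S\ge\theta\}$ is optimal for $(\tilde P,\tilde Q)$.

For a classifier $f$ on $F$, let
$B_f=\{\bx: f(\bx)\ne f^*(\bx),\ |S(\bx)-\theta|>\epsilon\}$. In the nearby
model, the risk of $f$ exceeds that of $f^*$ by the sum of
$|(1-\lambda)\tilde Q(\bx)-\lambda\tilde P(\bx)|$ over the points where
$f\ne f^*$. Each term is at most
$(1-\lambda)\tilde Q(\bx)+\lambda\tilde P(\bx)$, and at most $\epsilon$
times this when $|S(\bx)-\theta|\le\epsilon$. The excess is therefore at
most $\epsilon+\lambda\tilde P(B_f)+(1-\lambda)\tilde Q(B_f)$. Returning to
$(P,Q)$ changes the risk of $f$, the optimal risk, and the probability of
$B_f$ by at most $\epsilon$ each. So
\begin{equation}\label{eq:transfer}
\risk(f)\le\risk^*(F)+4\epsilon+\lambda P(B_f)+(1-\lambda)Q(B_f).
\end{equation}

By (\ref{eq:w}), in either class $S$ has mean in $[0,2AV]$ and variance at
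most $4A^2V$. Its second moment is at most $8A^2V^2$, so $|S|\ge\Theta$
with probability at most $\epsilon$. If $|\theta|\ge\Theta$, then some
constant classifier has $P(B_f),Q(B_f)\le\epsilon$, and we are done by
(\ref{eq:F}) and (\ref{eq:transfer}). We now assume $|\theta|<\Theta$ and
let $f$ be the random classifier of Algorithms~\ref{alg:build}
and~\ref{alg:test}. It is monotone, because $\bz$ decreases as $\bx$
increases.

\medskip\noindent
\textbf{Step 2: the blocks.}
The first condition in (\ref{eq:usable}) gives $q_j/(\Delta_jK_1)\le1$, so
$\sigma_j$ is well defined and is at most
$2\max\{d_j,q_j/(\Delta_jK_1)\}$. The second and third conditions give,
respectively,
\[
d_j(1-p_j)\le K_0v_j,\qquad \frac{q_j(1-p_j)}{\Delta_jK_1}\le K_0v_j .
\]
Consequently, for every $j\in F$,
\begin{equation}\label{eq:sigma}
d_j\le\sigma_j,\qquad \frac{d_jq_j}{\sigma_j}\le K_1v_j,\qquad
\sigma_j(1-p_j)\le2K_0v_j .
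\end{equation}
Since $v_j\le d_j^2\le\sigma_j^2$, every block has $v(b)\le2\sigma_b^2$.
For each value of $\sigma$, all blocks but at most one have
$v(b)\ge\sigma^2$. Hence
\begin{equation}\label{eq:blocks}
\sum_b\sigma_b^2\le V+\sum_{i\ge0}4^{-i}\le3V .
\end{equation}

\medskip\noindent
\textbf{Step 3: the inner trellises recover the score.}
The estimates in this step hold under both $P$ and $Q$. Fix a block $b$,
and let $S_b=\sum_{j\in b}w_j(x_j-p_j)$. By (\ref{eq:w}) and
(\ref{eq:sigma}), the inner weights $u_j=w_j/(M\sigma_b)$ satisfy
$u_j\le ad_j/\sigma_b\le a$. Together with $v(b)\le2\sigma_b^2$, this gives
\begin{equation}\label{eq:u}
\sum_{j\in b}u_j\Delta_j\le2a,\qquad
\sum_{j\in b}u_j^2\Var(x_j)\le2a^2 .
\end{equation}
Let $U^b=S_b/(M\sigma_b)=\sum_{j\in b}u_j(x_j-p_j)$, and let $U^b_*$ be the
largest absolute value of its partial sums. The means of the partial sums
lie in $[0,2a]$. The centered summands are independent and bounded by $a$,
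so their total has fourth moment at most $3(2a^2)^2+a^2\cdot2a^2=14a^4$.
Doob's maximal inequality now gives $\E(U^b_*)^4=O(a^4)$.

We have $h'(0)=1/e$ and $|h''|\le1$. By
Proposition~\ref{prop:trellis}$(ii)$ and Taylor's theorem,
\[
\Bigl|\Pr[Y_{b,1}=1\mid\bx]-h(0)-\frac{U^b}e\Bigr|
\le a^2+\mathbf{1}\{U^b_*>1\}+\frac{(U^b)^2}2\le a^2+2(U^b_*)^2 .
\]
Given $\bx$, the average $\bar Y_b=r^{-1}\sum_kY_{b,k}$ has variance at
most $1/r\le a^4$. It follows that
\[
\xi_b=eM\sigma_b\bigl(\bar Y_b-h(0)\bigr)-S_b
\quad\text{satisfies}\quad
\E\xi_b^2=O(M^2\sigma_b^2a^4)=O(A^2a^2\sigma_b^2).
\]
Applying (\ref{eq:shift}) on the block $b$, we obtain
$|\E_Q\xi_b-\E_P\xi_b|=O(Aa\sigma_b^2)$.

Define
\[
T_b=eM\sigma_b(\bar Y_b-y_b),\qquad T=\sum_bT_b .
\]
Since $\E_PT_b=\E_PS_b=0$, we have $T_b-S_b=\xi_b-\E_P\xi_b$. Different
blocks are independent. Adding variances and means and using
(\ref{eq:blocks}), we get $\E(T-S)^2=O(A^2V^2a^2)$ in both classes. We can
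therefore fix $a=a(\epsilon)$ so that
\begin{equation}\label{eq:close}
\Pr[\,|T-S|>\epsilon/2\,]\le\epsilon\quad\text{in both classes.}
\end{equation}

\medskip\noindent
\textbf{Step 4: the outer trellis applies the threshold.}
The weighted centered sum of the outer inputs is
\[
\sum_{b,k}\frac{\kappa eM\sigma_b}r\,\bigl(z_{b,k}-(1-y_b)\bigr)=-\kappa T .
\]
We need to bound its partial sums. We have $|T_b|\le eM\sigma_b$ and
$\E_PT_b=0$, so (\ref{eq:shift}) gives $|\E_QT_b|\le4eM\sigma_b^2$. By
(\ref{eq:blocks}) and Doob's inequality, the largest absolute partial sum
of the $T_b$ has second moment $O(M^2V^2)$ in both classes. An unfinished
block changes an outer partial sum by at most $\kappa eM$. Hence we can fix
$H=H(\epsilon)\ge\max\{\kappa eM,\kappa\Theta\}$ so that, in both classes,
all outer partial sums lie in $[-H,H]$ with probability at least
$1-\epsilon$.

Condition on $\bx$ and the inner trellises. Suppose that the partial sums
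lie in this range, that $|T-S|\le\epsilon/2$, and that
$|S-\theta|>\epsilon$. By Proposition~\ref{prop:trellis}$(ii)$, the
conditional probability that $f(\bx)=0$ is within $\epsilon$ of
$h(\kappa(\theta-T))$. Moreover, $T-\theta$ has the same sign as $S-\theta$
and has absolute value at least $\epsilon/2$. For $s\ge0$ we have
$h(-s)\le e^{-s}$ and $1-h(s)\le e^{-s}$, and $e^{-\kappa\epsilon/2}=\epsilon$.
So $f(\bx)\ne f^*(\bx)$ with conditional probability at most $2\epsilon$.

Together with (\ref{eq:close}), this shows that $P(B_f)$ and $Q(B_f)$ have
expectation at most $4\epsilon$ over the trellises. By
(\ref{eq:transfer}),
\begin{equation}\label{eq:excess}
\E\bigl[\risk(f)-\risk^*(F)\bigr]\le8\epsilon .
\end{equation}

\medskip\noindent
\textbf{Step 5: explanations of alarms.}
Let $j\in R^1_f(\bx)$, so that $x_j=1$ and $j$ is pivotal for $f$ at some
$\by\le\bx$. Then $j$ is pivotal at $\by$ for some $Y_{b,k}$. By
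Proposition~\ref{prop:trellis}$(i)$, Algorithm~\ref{alg:test} reports $j$.
By the same proposition, the expected size under $Q$ of the set reported
for an alarm, counted as zero for a clearance, is at most
\[
r\sum_b\sum_{j\in b}u_j\,\E_Q\bigl[x_je^{U^b}\bigr].
\]
Since $e^s\le1+s+s^2$ for $|s|\le1$, we have
$\E_Qe^{u_i(x_i-p_i)}\le\exp(u_i\Delta_i+u_i^2\Var_Q(x_i))$. By
independence and (\ref{eq:u}),
$\E_Q[x_je^{U^b}]\le q_je^{a}e^{2a+2a^2}\le e^5q_j$. Using
$u_j\le d_j/\sigma_j$ and (\ref{eq:sigma}), the expected size is at most
\begin{equation}\label{eq:len1}
e^5r\sum_{j\in F}\frac{d_jq_j}{\sigma_j}\le e^5rVK_1\le CK_1 .
\end{equation}

\medskip\noindent
\textbf{Step 6: explanations of clearances.}
Let $j\in R^0_f(\bx)$, so that $x_j=0$ and $j$ is pivotal for $f$ at some
$\by\ge\bx$. Let $b$ be the block of $j$, and let $\bz$, $\bz'$ and $\bz''$
be the outer inputs at $\bx$, $\by^{j\to0}$ and $\by^{j\to1}$. Then
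$\bz\ge\bz'\ge\bz''$, $g(\bz')=1$ and $g(\bz'')=0$. The vectors $\bz'$ and
$\bz''$ differ only in entries of the form $(b,k)$. Turning these entries
off one at a time, we find one that is pivotal for $g$ at a point below
$\bz$, and so belongs to $R^1_g(\bz)$. By
Proposition~\ref{prop:trellis}$(i)$, Algorithm~\ref{alg:test} reports $j$.

By the same proposition and a union bound over $k$, the expected size
under $P$ of the set reported for a clearance is at most
\[
\sum_b\sum_{j\in b}\kappa eM\sigma_b\,
\E_P\bigl[(1-x_j)\,e^{\kappa(\theta-T)}\bigr].
\]
For the block containing $j$ we use $e^{-\kappa T_b}\le e^{\kappa eM}$. The
variables $T_{b'}$ with $b'\ne b$ are independent of each other and of
$x_j$. Under $P$, each has mean zero and lies in an interval of length
$eM\sigma_{b'}$. Hoeffding's lemma and (\ref{eq:blocks}) give
\[
\prod_{b'\ne b}\E_Pe^{-\kappa T_{b'}}\le\exp\bigl(3V(\kappa eM)^2/8\bigr).
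\]
Since $|\theta|<\Theta$, the last inequality in (\ref{eq:sigma}) shows that
the expected size is at most
\begin{equation}\label{eq:len0}
C\sum_{j\in F}\sigma_j(1-p_j)\le2CVK_0 .
\end{equation}

\medskip\noindent
\textbf{Step 7: fixing the trellises.}
The outer trellis has at most $rD$ inputs, and $\sum_b|b|^4\le D^4$. By
Proposition~\ref{prop:trellis}$(iii)$, the expected total number of nodes
and edges is at most $CD^4$.

Consider four nonnegative functions of the trellises: the excess risk
$\risk(f)-\risk^*(F)$, the two average reported lengths, and the total
size. By Markov's inequality, with probability at least $1/2$ each of them
is at most eight times its expectation. Fix such an outcome. Then
(\ref{eq:F}) and (\ref{eq:excess}) give
$\risk(f)\le\risk^*(J)+65\epsilon$, and (\ref{eq:len1}) and
(\ref{eq:len0}) give the bounds on the lengths.

Reachability in a trellis is computed by a monotone circuit whose size is
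linear in that of the trellis. By De Morgan's laws, the same is true of
$1-g(\bz)$ as a function of the $Y_{b,k}$. The labels on open source--sink
paths are found by one forward and one backward search in each trellis.
This proves the claims about circuit size and running time.
\end{proof}

\end{document}
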